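\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bbr}{\mathbb R}
\newcommand{\cR}{\mathfrak R}
\newcommand{\cP}{\mathfrak P}
\newcommand{\cC}{\mathfrak C}
\newcommand{\cA}{\mathfrak A}
\newcommand{\cB}{\mathfrak B}
\newcommand{\X}{\mathcal X}
\newcommand{\bP}{\bar P}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\mathrm{Var}}

\begin{document}

\title{\bf The Ambiguity Set of\\ Bayesian Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.} Bayesian distributionally robust optimization (Bayesian-DRO), introduced by Shapiro, Zhou and Lin, averages worst cases over Kullback--Leibler (KL) balls whose centers are drawn from a posterior distribution. This average is itself a worst case over one set of distributions. We ask what that set looks like. It is contained in the KL ball around the posterior predictive distribution, and we study the fraction $\delta$ by which this ball must be shrunk to fit inside it. Equivalently, $\delta$ is the largest relative difference, over all cost functions, between the amounts that the two formulations charge for robustness. We give a necessary and sufficient condition for $\delta$ to vanish. Under a sub-Gaussian assumption we prove a finite-sample bound and find the leading term of $\delta$, both free of the dimension. For the Gaussian location model with $N$ observations, $\delta\sim c/(\sqrt N\ln N)$ with an explicit constant $c$. In such models the nested problem can be replaced by a single-stage one, with no regularity of the cost beyond integrability. Posterior consistency does not suffice: for exponential distributions with rates in a compact interval, $\delta$ has an explicit limit which is in general positive.

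\section{Introduction}\label{sec-intr}

Let $G(x,\xi)$ be the cost of a decision $x\in\X$ when a random vector $\xi$ takes a given value in $\Xi\subset\bbr^d$, and write $G_x:=G(x,\cdot)$. Suppose that $\xi$ is modeled by a parametric family $P_\theta$, $\theta\in\Theta$, and that $N$ observations have produced a posterior distribution $\Pi$ of $\theta$. Throughout, $\E$ without a subscript is the expectation over $\theta\sim\Pi$. The risk-neutral Bayesian problem (see, e.g., \cite{WZZ}) is
\begin{equation}\label{neutral}
\min_{x\in\X}\E_{\bP}[G_x],\qquad \bP:=\int_\Theta P_\theta\,\Pi(d\theta),
\end{equation}
where $\bP$ is the posterior predictive distribution. For a distribution $P$ and a radius $\e>0$ let
\[
\cB_\e(P):=\{Q: D_{KL}(Q\|P)\le\e\},\qquad \varrho_\e(P;Z):=\sup_{Q\in\cB_\e(P)}\E_Q[Z].
\]
To guard against a wrong choice of the family, Shapiro, Zhou and Lin \cite{SZL} proposed the Bayesian-DRO problem
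\begin{equation}\label{bdro}
\min_{x\in\X}\cR(G_x),\qquad \cR(Z):=\E\big[\varrho_\e(P_\theta;Z)\big].
\end{equation}
They proved consistency of its optimal values and solutions, and solved it by nested simulation.

Dellaporta, O'Hara and Damoulas \cite{DOD} argued that \eqref{bdro}, being an expected worst case, lacks the interpretation of a worst case. One of their alternatives is the single-stage problem
\begin{equation}\label{pred}
\min_{x\in\X}\cP(G_x),\qquad \cP(Z):=\varrho_\e(\bP;Z),
\end{equation}
which they compared with \eqref{bdro} numerically. Jensen's inequality gives $\cR\le\cP$. This is an instance of concavity of a risk measure in the underlying distribution (cf.\ \cite{AS}). Van Oosten and Wang \cite{VW} show that posterior averaging of a non-affine statistic cannot in general be reduced exactly to evaluation under a single distribution. For a fixed cost and $\e\downarrow0$, expansions of $\cR$ are given in \cite{SZL} and extended by Gotoh, Kim and Lim \cite{GKL}. To our knowledge, no lower bound on $\cR$ in terms of $\cP$ that is uniform over costs has been given.

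The functional $\cR$ is coherent, so it has an ambiguity set of its own, namely the posterior average of the balls $\cB_\e(P_\theta)$. In this paper we ask how much of the predictive ball $\cB_\e(\bP)$ this set fills. The answer tells us which distributions Bayesian-DRO protects against, and whether the nested structure matters. We measure the difference by
\begin{equation}\label{delta}
\delta(\e):=\sup_Z\frac{\cP(Z)-\cR(Z)}{\cP(Z)-\E_{\bP}[Z]}\in[0,1],
\end{equation}
where $Z$ ranges over bounded measurable functions that are not $\bP$-a.s.\ constant. The denominator is the amount that \eqref{pred} charges for robustness. Because of this normalization, events of arbitrarily small probability matter, and convergence in total variation does not control $\delta$.

We first characterize the sequences of models and posteriors for which $\delta(\e)\to0$ for every $\e$ (Theorem~\ref{th-iff}). Only probabilities of single events enter the condition. Next, when these probabilities are concentrated at a scale $\tau$, typically of order $N^{-1/2}$, we bound $\delta(\e)$ for all radii (Theorem~\ref{th-finite}) and find its leading term for a fixed radius (Theorem~\ref{th-exact}). For the Gaussian location model the result is
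\begin{equation}\label{gauss}
\delta(\e)=\sqrt{\frac2\pi}\;\frac{\varphi(\Phi^{-1}(e^{-\e}))}{e^{-\e}(1-e^{-\e})}\cdot\frac{1+o(1)}{\sqrt N\,\ln N},
\end{equation}
uniformly in the dimension and the data, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Linear costs would suggest the rate $1/N$. The slower rate is attained by the indicator of an event of predictive probability $e^{-\e}$.

Section~\ref{sec-set} describes the ambiguity set and the consequences of a bound on $\delta$. Section~\ref{sec-an} proves the three theorems. Section~\ref{sec-ex} applies them to specific models, including the two families used in the experiments of \cite{SZL}, and Section~\ref{sec-con} concludes.

\section{The ambiguity set of Bayesian-DRO}\label{sec-set}

We assume that $P_\theta$ has a jointly measurable density $f(\xi|\theta)$ with respect to a $\sigma$-finite measure, so that $P_\theta\ll\bP$ for $\Pi$-almost every $\theta$, and that $\bP$ is not a point mass. The data are fixed and need not come from the model.

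We use two standard formulas for $\varrho_\e$, which is also called the entropic value-at-risk. The first is the dual formula \cite{AJ,HH}: for $P$-integrable $Z$,
\begin{equation}\label{dual}
\varrho_\e(P;Z)=\inf_{\lambda>0}\big\{\lambda\e+\lambda\ln\E_P[e^{Z/\lambda}]\big\}\in(-\infty,+\infty].
\end{equation}
For unbounded $Z$, the supremum defining $\varrho_\e$ is taken over those $Q$ that integrate the negative part of $Z$. Rational $\lambda$ suffice in \eqref{dual}, so $\varrho_\e(P_\theta;Z)$ is measurable in $\theta$. For bounded $Z$, the supremum is approached by members of the ball with $dQ/dP\propto e^{\beta Z}$ and rational $\beta\ge0$.

For a probability density $g$ on $(0,1)$ put
\[
H(g):=\int_0^1 g\ln g,\qquad \Psi_g(x):=\int_0^x g,\qquad \psi_g(x):=\Psi_g(x)-x .
\]
The second formula is the Kusuoka representation (cf.\ \cite{Del}): for bounded $Z$,
\begin{equation}\label{kus}
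\varrho_\e(P;Z)-\E_P[Z]=\sup_{H(g)\le\e}\int_\bbr\psi_g\big(P(Z>z)\big)\,dz,
\end{equation}
and nonincreasing $g$ suffice. This holds even if $P$ has atoms. Indeed, by \eqref{dual} we may replace $Z$ by a nonincreasing function $\zeta$ on $(0,1)$ with the same law, and the integral in \eqref{kus} equals $\int_0^1(g-1)\zeta$. Note also that, by convexity,
\begin{equation}\label{scale}
H\big(1+c(g-1)\big)\le cH(g),\qquad 0\le c\le1 .
\end{equation}

\subsection{Comparison with the predictive ball}

Let $\cA_\e$ be the set of mixtures $\int Q_\theta\,\Pi(d\theta)$, where $Q_\theta\in\cB_\e(P_\theta)$ for $\Pi$-almost every $\theta$ and $dQ_\theta/dP_\theta$ is jointly measurable. The next statement is a form of a classical result on integrals of support functions \cite{Str}. We identify distributions with their densities in $L^1(\bP)$.

\begin{proposition}\label{pr-set}
The set $\cA_\e$ is convex and weakly compact, and $\cR(Z)=\max_{Q\in\cA_\e}\E_Q[Z]$ for bounded $Z$. Moreover, $\delta(\e)$ is the smallest $\delta\in[0,1]$ such that
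\begin{equation}\label{sandwich}
(1-\delta)\,\cB_\e(\bP)+\delta\bP\ \subset\ \cA_\e\ \subset\ \cB_\e(\bP).
\end{equation}
\end{proposition}

\begin{proof}
View the admissible functions $dQ_\theta/dP_\theta$ as elements of $L^1$ of the joint law of $(\theta,\xi)$. They form a convex set, which is closed by Fatou's lemma and uniformly integrable by the entropy bound. It is therefore weakly compact. The set $\cA_\e$ is its image under conditional expectation given $\xi$, and so is convex and weakly compact too.

Clearly $\E_Q[Z]\le\cR(Z)$ on $\cA_\e$. For the converse, enumerate the nonnegative rationals and choose for each $\theta$ the first $\beta$ for which $dQ_\theta/dP_\theta\propto e^{\beta Z}$ is feasible and within a given tolerance of optimal. The second inclusion in \eqref{sandwich} follows from joint convexity of $D_{KL}$. By separation, the first is equivalent to $(1-\delta)\cP(Z)+\delta\E_{\bP}[Z]\le\cR(Z)$ for all bounded $Z$.
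\end{proof}

\subsection{Consequences for the optimization problems}

A variant of \eqref{bdro} considered in \cite[Section 2.1.3]{SZL} uses one multiplier for all $\theta$:
\[
\cC(Z):=\inf_{\lambda>0}\E\big[\lambda\e+\lambda\ln\E_{P_\theta}[e^{Z/\lambda}]\big].
\]
Denote by $\vartheta_0$, $\vartheta_\cR$ and $\vartheta_\cP$ the optimal values of \eqref{neutral}, \eqref{bdro} and \eqref{pred}.

\begin{proposition}\label{pr-opt}
Suppose that $\delta=\delta(\e)<1$. Then for every $\bP$-integrable $Z$,
\begin{equation}\label{chain}
(1-\delta)\cP(Z)+\delta\,\E_{\bP}[Z]\le\cR(Z)\le\cC(Z)\le\cP(Z).
\end{equation}
If all $G_x$ are $\bP$-integrable and $\vartheta_0,\vartheta_\cP$ are finite, then $0\le\vartheta_\cP-\vartheta_\cR\le\delta(\vartheta_\cP-\vartheta_0)$, and every optimal solution of \eqref{pred} is $\delta(\vartheta_\cP-\vartheta_0)$-optimal for \eqref{bdro}.
\end{proposition}

\begin{proof}
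Let $Q\in\cB_\e(\bP)$ integrate the negative part of $Z$. By \eqref{sandwich}, $(1-\delta)Q+\delta\bP$ is a mixture of distributions $Q_\theta\in\cB_\e(P_\theta)$, almost all of which integrate that negative part. This gives the first inequality. The others follow from \eqref{dual} and Jensen's inequality. Hence $(1-\delta)\vartheta_\cP+\delta\vartheta_0\le\vartheta_\cR\le\vartheta_\cP$, and $\cR(G_x)\le\vartheta_\cP$ if $x$ solves \eqref{pred}.
\end{proof}

\section{Analysis}\label{sec-an}

Whenever an event $A\subset\Xi$ is under consideration, we write
\[
S:=P_\theta(A),\qquad a:=\bP(A)=\E[S],
\]
and we assume $a>0$.

\subsection{A necessary and sufficient condition}

The following lemma reduces the problem to single events. Its proof modifies the density $g$ in \eqref{kus} near both ends of $(0,1)$, at a controlled cost in entropy, so that one density works for most $\theta$.

\begin{lemma}\label{lem-event}
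Let $s\ge0$, $0<t\le1/4$, $v:=t^2\min\{1,\e^2\}$ and $0<u\le v$. Suppose that for every event $A$:

{\rm (a)} if $a\ge u$, then $\E(a-S)_+\le ta$;

{\rm (b)} if $a<u$, then $\Pi\{S<a(a/v)^s\}\le t$ and $\E[S\one_{\{S>v\}}]\le ta$.

\noindent Then $1-\delta(\e)\ge(1-6t)/(1+s)$.
\end{lemma}

\begin{proof}
Let $g$ be a nonincreasing density with $H(g)\le\e$, and let $X$ have density $g$. The function $\psi_g$ is concave and vanishes at $0$ and $1$. Define
\[
T(x):=(1-v)\,x\,\min\{1,x/v\}^s,
\]
let $g_1$ be the density of $T(X)$, and let $g_2:=(1-v)g_1+\one_{(0,v)}$.

We first bound the entropy. Since $T'(x)\ge(1-v)\min\{1,x/v\}^s$, a change of variables gives
\[
H(g_1)=H(g)-\int g\ln T'\le\e+2v+s\int g(x)\ln_+(v/x)\,dx .
\]
Apply the inequality $\int gy\le H(g)+\ln\int e^y$ with $y(x)=(1-t)\ln_+(v/x)$. It shows that the last integral is at most $(\e+v/t)/(1-t)\le(1+3t)\e$. Also $2v+v\ln(1/v)\le3\sqrt v\le3t\e$. By convexity of $H$,
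\begin{equation}\label{ent2}
H(g_2)\le H(g_1)+v\ln(1/v)\le(1+3t)(1+s)\e .
\end{equation}

Next we claim that for every event $A$,
\begin{equation}\label{claim}
\E[\psi_{g_2}(S)]\ge(1-v)(1-2t)\,\psi_g(a).
\end{equation}
We have $\psi_{g_2}=(1-v)\psi_{g_1}+\psi_0$, where $\psi_0(x):=\min\{x,v\}-vx\ge0$. Since $T(x)\le x$, we also have $\psi_{g_1}\ge\psi_g\ge0$. The case $a=1$ is trivial, and three cases remain.

If $u\le a\le1-u$, concavity gives
\[
\psi_g(S)\ge\psi_g(a)\Big(1-\frac{(a-S)_+}{a}-\frac{(S-a)_+}{1-a}\Big),
\]
and \eqref{claim} follows from (a) for $A$ and its complement.

If $a>1-u$, we use that $\psi_{g_1}(x)=1-x$ for $x\ge1-v$. By (b) for the complement, $\E[\psi_{g_1}(S)]\ge(1-t)(1-a)\ge(1-t)\psi_g(a)$.

If $a<u$, then $S\ge T(a)$ with probability at least $1-t$, and $\Psi_{g_1}(T(a))=\Psi_g(a)$. Thus $\E[\psi_{g_1}(S)]\ge(1-t)\psi_g(a)-ta$. The last term is compensated by
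\[
\E[\psi_0(S)]\ge(1-v)\E[S\one_{\{S\le v\}}]\ge(1-v)(1-t)a\ge(1-v)ta .
\]
This proves \eqref{claim}.

Finally, let $c:=[(1+3t)(1+s)]^{-1}$. By \eqref{scale} and \eqref{ent2}, the density $1+c(g_2-1)$ is admissible in \eqref{kus} for every $P_\theta$. Hence for bounded $Z$,
\[
\cR(Z)-\E_{\bP}[Z]\ge c\int\E\big[\psi_{g_2}(P_\theta(Z>z))\big]dz\ge\frac{1-6t}{1+s}\int\psi_g\big(\bP(Z>z)\big)dz .
\]
It remains to take the supremum over $g$.
\end{proof}

For an indicator we have $\varrho_\e(P;\one_A)=b(P(A))$, where $b(x)$ is the largest $y\le1$ such that $y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}\le\e$. The function $b$ is continuous, concave and nondecreasing, it equals $1$ exactly on $[e^{-\e},1]$, and
\begin{equation}\label{bsmall}
b(x)\sim\e/\ln(1/x)\quad\text{as }x\downarrow0 .
\end{equation}
It is strictly concave on $(0,e^{-\e})$, because the Hessian of the binary divergence is positive definite where $y\ne x$.

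In the next theorem the sample space, the family and the posterior may all change with $N$.

\begin{theorem}\label{th-iff}
The following statements are equivalent as $N\to\infty$.

{\rm (i)} For every $\e>0$, $\delta(\e)\to0$.

{\rm (ii)} For every $\e>0$, the supremum in \eqref{delta} restricted to indicators tends to $0$.

{\rm (iii)} We have $\sup_A\var_\Pi(S)/a\to0$ and, for every $s>0$, $\sup_{A:\,a\le1/2}\Pi\{S<a^{1+s}\}\to0$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (iii), fix $t\in(0,1/4]$, and take $s=t$ and $u=v^2$ in Lemma~\ref{lem-event}. Condition (a) holds for large $N$ by the variance bound. For $a<u$ we have $a(a/v)^s\le a^{1+s/2}$ and $\E[S\one_{\{S>v\}}]\le\E[S^2]/v\le(v+o(1))a$, so (b) holds for large $N$ as well. Thus $\limsup\delta(\e)\le7t$, and (i) follows.

Now assume (ii). It suffices to verify the limits in (iii) along any subsequence and any choice of events for which $a<1$ and $a$ converges, say to $a_*$.

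Suppose that $a_*>0$. It is enough to show that $S\to a_*$ in probability. For $a_*=1$ this is Markov's inequality. For $a_*<1$ choose $\e$ with $e^{-\e}>a_*$. By (ii), every weak limit $S_*$ of $S$ satisfies $\E[b(S_*)]=b(a_*)$ and $\E[S_*]=a_*$. Strict concavity near $a_*$ forces $S_*=a_*$.

Suppose that $a_*=0$. Given $v\in(0,1)$, choose $\e$ with $e^{-\e}>1-v$. Eventually $b(1-a)=1$, so (ii) for the complement of $A$ gives $\E[1-b(1-S)]=o(a)$. As $b(1-v)<1$, it follows that $\Pi\{S>v\}=o(a)$ and $\E[S^2]\le(v+o(1))a$. Since $v$ is arbitrary, the first limit holds. If the second fails, then $\Pi\{S<a^{1+s}\}\ge q$ along a further subsequence, for some $q\in(0,1)$. Split off mass $q$ from the law of $S$ below $a^{1+s}$ and apply Jensen's inequality to the rest. By \eqref{bsmall},
\[
\frac{\E[b(S)]}{b(a)}\le\frac{q\,b(a^{1+s})+(1-q)\,b(a/(1-q))}{b(a)}\ \to\ \frac q{1+s}+1-q<1 .
\]
This contradicts (ii).
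\end{proof}

\subsection{A finite-sample bound}

To obtain rates we use the following assumption. It does not involve the cost or the parametrization. Section~\ref{sec-ex} verifies it with $\tau$ of order $N^{-1/2}$.

\begin{assu}\label{assump}
There is $\tau>0$ such that for every event $A$ with $a>0$ and some $m=m(A)\ge0$,
\[
\Pi\big\{\big|\sqrt{\ln(1/S)}-m\big|>\tau w\big\}\le2e^{-w^2},\qquad w\ge0 .
\]
\end{assu}

\begin{lemma}\label{lem-conc}
There are absolute constants $\tau_0,C>0$ with the following property. If Assumption~\ref{assump} holds with $\tau\le\tau_0$, then for every event $A$, with $\ell:=\ln(e/a)$,
\begin{gather}
\Pi\big\{|\ln(S/a)|>C(\tau^2\ell+w\tau\sqrt\ell)\big\}\le2e^{-w},\qquad w\ge1,\label{c1}\\
\E|S-a|\le C\tau a\sqrt\ell,\label{c2}\\
\E[S^2]\le a^2\exp\{C(\tau\sqrt\ell+\tau^2\ell)\}\le2a^{3/2}.\label{c3}
\end{gather}
\end{lemma}

\begin{proof}
Let $r:=\sqrt{\ln(1/S)}$ and $W:=|r-m|/\tau$. Then $\E[W]\le2$, $\E[W^2]\le2$ and $\E[e^{W^2/2}]\le3$. For $y>0$, the inequality $yW\le\eta W^2/2+y^2/(2\eta)$ with $\eta=\min\{1,y\}$ gives $\ln\E[e^{yW}]\le2y+y^2/2$. Moreover,
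\[
-2m\tau W\le r^2-m^2\le2m\tau W+\tau^2W^2 .
\]
Since $a=\E[e^{-r^2}]$, these bounds and Jensen's inequality yield
\[
-4m\tau-2m^2\tau^2\le\ln(1/a)-m^2\le4m\tau+2\tau^2 .
\]
For small $\tau$ it follows that $m^2\le2\ell$, and then that $|\ln(1/a)-m^2|\le C(\tau\sqrt\ell+\tau^2\ell)$. Considering the event $W^2\le w$ gives \eqref{c1}. Estimate \eqref{c2} follows from
\[
\E|S-a|=2\E(a-S)_+\le2a\min\{1,\E|\ln(S/a)|\}.
\]
The first part of \eqref{c3} follows from $\E[S^2]\le e^{-2m^2}\E[e^{4m\tau W}]$. For small $\tau$ the exponent in \eqref{c3} is at most $\ell/2$, which gives the second part.
\end{proof}

\begin{theorem}\label{th-finite}
There is an absolute constant $C$ such that under Assumption~\ref{assump}, for every $\e>0$,
\[
\delta(\e)\le C\tau\sqrt{\ln(2+1/\tau+1/\e)} .
\]
\end{theorem}

\begin{proof}
Let $M:=\ln(2+1/\tau+1/\e)$ and $s=t:=C_1\tau\sqrt M$, where $C_1$ is a large absolute constant. We show that $\delta(\e)\le7t$. We may assume $t\le1/4$, and then $\tau\le\tau_0$. Apply Lemma~\ref{lem-event} with $u=v^4$. Since $\ln(e/u)\le18M$, condition (a) follows from \eqref{c2}.

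Let $a<u$. By \eqref{c3}, $\E[S\one_{\{S>v\}}]\le2a^{3/2}/v\le2va\le ta$. Take $w=\ln(2/t)$ in \eqref{c1}. Then $w\le\min\{2M,\ell\}\le\sqrt{2M\ell}$, so the deviation in \eqref{c1} is at most $t\ell/2\le s\ln(v/a)$. This gives (b).
\end{proof}

\subsection{The leading term for a fixed radius}

In this subsection $\e$ is fixed, and
\[
p:=e^{-\e},\qquad L:=\ln(1/\tau),\qquad \Gamma:=\sup_{A:\ \bP(A)=p}\E\big(p-P_\theta(A)\big)_+ .
\]
The constants $C$, the constants in $O(\cdot)$ and the meaning of ``small $\tau$'' now depend only on $\e$. By \eqref{c2}, $\Gamma\le C\tau$.

\begin{theorem}\label{th-exact}
Suppose that Assumption~\ref{assump} holds and $\bP$ has no atoms. Then for small $\tau$,
\begin{equation}\label{exact}
\delta(\e)=\frac{\Gamma}{p(1-p)L}+O\Big(\frac{\tau\ln L}{L^2}\Big).
\end{equation}
The same expansion holds if the numerator in \eqref{delta} is replaced by $\cC(Z)-\cR(Z)$.
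\end{theorem}

The last statement says that, to leading order, the largest gap comes from letting the multiplier $\lambda$ depend on $\theta$. The proof uses two lemmas. The first shows that the optimal multiplier can be sensitive to the radius only if the worst-case distribution is close to $\bP$ conditioned on an event of probability $p$.

Let $\zeta$ be a bounded, strictly decreasing function on $(0,1)$ such that, with respect to Lebesgue measure,
\begin{equation}\label{norm}
\int_0^1\zeta=0,\qquad\varrho_\e(\mathrm{Leb};\zeta)=1 .
\end{equation}
Put $g_\lambda:=e^{\zeta/\lambda}/\int e^{\zeta/\lambda}$. The function $\lambda\mapsto H(g_\lambda)$ decreases from $+\infty$ to $0$. Its derivative is $-V(\lambda)/\lambda$, where $V(\lambda)$ is the variance of $\ln g_\lambda$ under the density $g_\lambda$. Let $h:=\tau L^7$, and let $\lambda_1<\lambda_*<\lambda_2$ be the points at which $H(g_\lambda)$ equals $\e+h$, $\e$ and $\e-h$. Thus $\lambda_*$ is the minimizer in \eqref{dual}. Finally, let $g^\circ:=p^{-1}\one_{(0,p)}$.

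\begin{lemma}\label{lem-flat}
For small $\tau$ we have $\lambda_2\le2/\e$. If $\lambda_2-\lambda_1>L^{-6}$, then
\[
\lambda_2\le\frac1{(1-p)L}+\frac{C\ln L}{L^2},\qquad\|g_{\lambda_*}-g^\circ\|_1\le C\sqrt\tau L^7 .
\]
\end{lemma}

\begin{proof}
By \eqref{norm}, \eqref{scale} and $\int\ln g_\lambda\le0$,
\begin{equation}\label{jeff}
\lambda H(g_\lambda)\le\lambda\int(g_\lambda-1)\ln g_\lambda=\int g_\lambda\zeta\le\max\{1,H(g_\lambda)/\e\}.
\end{equation}
Hence $\lambda_2\le1/(\e-h)\le2/\e$.

Suppose that $\lambda_2-\lambda_1>L^{-6}$. By the mean value theorem there is $\lambda\in[\lambda_2-L^{-6},\lambda_2]$ with $V(\lambda)\le2h\lambda_2L^6$. With $g:=g_\lambda$ and $\eta:=\tau L^{14}$ we obtain
\[
\int g(\ln g-\e)^2\le V(\lambda)+h^2\le\eta .
\]
The set $\{g\ge1\}$ is an interval with endpoints $0$ and, say, $\alpha$. Outside it $|\ln g-\e|\ge\e$, so $\mu:=\int_\alpha^1g\le\eta/\e^2$. On it $|g-1/p|\le p^{-1}g|\ln g-\e|$, so $\int_0^\alpha|g-1/p|\le\sqrt\eta/p$. Since $\int_0^\alpha g=1-\mu$, these estimates give
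\[
|\alpha-p|\le C\sqrt\eta,\qquad\|g-g^\circ\|_1\le C\sqrt\eta .
\]
The function $(x-1)\ln x$ is nonnegative and convex. Jensen's inequality on $(\alpha,1)$ and \eqref{jeff} therefore give
\[
1+h/\e\ge\lambda(1-\alpha-\mu)\ln\frac{1-\alpha}{\mu}\ge\lambda\big((1-p)L-C\ln L\big).
\]
This proves the bound on $\lambda_2$.

If $\lambda_1\le\lambda'<\lambda''\le\lambda_2$, then $\int g_{\lambda'}\zeta\ge\int g_{\lambda''}\zeta$, and consequently
\[
D_{KL}(g_{\lambda'}\|g_{\lambda''})\le H(g_{\lambda'})-H(g_{\lambda''})\le2h .
\]
By Pinsker's inequality $\|g_{\lambda_*}-g\|_1\le2\sqrt h$, which completes the proof.
\end{proof}

The second lemma controls a chain of events simultaneously. From now on in this subsection,
\[
u:=e^{-L^8},\qquad\rho:=\tau L^6,\qquad t:=\tau/L^2 .
\]

\begin{lemma}\label{lem-good}
Suppose that Assumption~\ref{assump} holds with small $\tau$. Let $U:\Xi\to(0,1)$ be uniformly distributed under $\bP$, and let $S_\theta(x):=P_\theta(U\le x)$. There is a set $\Omega\subset\Theta$ with $\Pi(\Omega^c)\le\tau^8$ such that for $\theta\in\Omega$,
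\begin{equation}\label{good}
|S_\theta(x)-x|\le\rho x\ \text{ for }u\le x\le1,\qquad S_\theta(x)\ge x^{1+t}\ \text{ for }0<x\le u .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{c1} with $w=10L$ at the points $x=e^{-i\tau}$, $0\le i\le\lceil L^8/\tau\rceil$. Outside a set of probability $\tau^8/2$ we get $|\ln(S_\theta(x)/x)|\le C\tau L^5$ at all these points. Monotonicity of $S_\theta$ gives the first assertion.

For the second, let $\ell_i:=L^8(1+t/3)^i$ and $x_i:=e^{-\ell_i}$ for $i\ge0$. Apply \eqref{c1} at $x_i$ with
\[
w_i:=L^{-5/2}\sqrt{\ell_i}\ge L^{3/2}+it/7 .
\]
The deviation in \eqref{c1} is at most $C\ell_i(\tau^2+\tau L^{-5/2})\le t\ell_i/3$. The exceptional probabilities sum to at most $Ce^{-L^{3/2}}/t\le\tau^8/2$. Outside the exceptional sets, for $x_{i+1}\le x\le x_i$,
\[
S_\theta(x)\ge x_{i+1}^{1+t/3}=x_i^{(1+t/3)^2}\ge x^{1+t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-exact}]
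Since $\cC\le\cP$, it suffices to prove the lower bound for $\cC-\cR$ and the upper bound for $\cP-\cR$.

{\em Step 1: the lower bound.} Let $\bP(A)=p$ and $Z=\one_A$. Then $\cP(Z)=1$, and the denominator in \eqref{delta} is $1-p$. Taking $\lambda=1/(L+\ln L)$ in \eqref{dual} gives
\[
b(S)\le1+\lambda\ln\frac{S+e^{-1/\lambda}}p\le1+\lambda\,\frac{S-p+\tau/L}p .
\]
As $b\le1$, it follows that
\[
1-\cR(Z)\ge\frac{\E(p-S)_+-\tau/L}{p(L+\ln L)} .
\]
The expression minimized in $\cC(Z)$ is at least $1$ for $\lambda\ge1/\e$, and at least $1-\lambda\E[\ln(p/S)]$ for every $\lambda$. By \eqref{c1},
\[
\E[\ln(p/S)]=\E[S/p-1-\ln(S/p)]\le\E[\ln^2(S/p)]/(2p)\le C\tau^2 .
\]
So $\cC(Z)\ge1-C\tau^2$. Taking the supremum over $A$ proves the lower bound.

{\em Step 2: reduction to the unit interval.} Let $Z$ be bounded. Since $\bP$ has no atoms, $Z=\zeta(U)$ almost surely, with $U$ uniform under $\bP$ and $\zeta$ nonincreasing \cite[Appendix A.3]{FS}. All our functionals are continuous in the supremum norm, so we may assume that $\zeta$ is strictly decreasing. After an affine change \eqref{norm} holds, and we have to bound $1-\cR(Z)$. We identify $P_\theta$ with the law of $U$ under $P_\theta$, which is absolutely continuous for almost every $\theta$. Write $\varrho_\theta:=\varrho_\e(P_\theta;Z)$.

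Let $\nu_\theta$ be the measure equal to Lebesgue measure on $(0,u]$ and to $P_\theta$ on $(u,1)$. For a bounded function $y$ define
\[
\Delta(y):=\int y\,d\nu_\theta-\int_0^1y=\int_u^1y(x)\,d\big(S_\theta(x)-x\big).
\]
This is a random variable with $\E[\Delta(y)]=0$. If $y\ge0$ is nonincreasing, its superlevel sets are intervals starting at $0$. Integrating \eqref{good} over the levels gives $|\Delta(y)|\le2\rho\int_0^1y$ on $\Omega$. The function $x\ln x$ is the difference of two nonnegative nondecreasing functions, the second of which is bounded by $1/e$. Therefore on $\Omega$,
\begin{equation}\label{small}
|\Delta(g_\lambda)|+|\Delta(g_\lambda\ln g_\lambda)|\le C\rho,\qquad\lambda_1\le\lambda\le\lambda_2 .
\end{equation}

{\em Step 3: removal of the far tail.} Fix $\theta\in\Omega$. Let $j(x):=x$ for $x\le u$ and $j(x):=1$ otherwise. Since $e^{\zeta/\lambda}$ is positive and decreasing, the second part of \eqref{good} shows that its $P_\theta$-integral over $(0,u]$ is at least $\int_0^ue^{\zeta/\lambda}\,d(x^{1+t})$. Thus
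\[
\int e^{\zeta/\lambda}dP_\theta\ge\int e^{\zeta/\lambda}j^t\,d\nu_\theta .
\]
Put $\lambda':=(1+2t)\lambda$. By H\"older's inequality,
\[
\Big(\int e^{\zeta/\lambda'}d\nu_\theta\Big)^{1+2t}\le\Big(\int e^{\zeta/\lambda}j^t\,d\nu_\theta\Big)\Big(\int j^{-1/2}d\nu_\theta\Big)^{2t},
\]
and $\int j^{-1/2}d\nu_\theta\le2\sqrt u+1\le e$. With $\e':=(\e-2t)/(1+2t)=\e+O(t)$, formula \eqref{dual} now gives
\[
\varrho_\theta\ge\inf_{\lambda>0}F(\lambda),\qquad F(\lambda):=\lambda\e'+\lambda\ln\int e^{\zeta/\lambda}d\nu_\theta .
\]

{\em Step 4: localization of the multiplier.} The function $F$ is convex, and
\[
F'(\lambda)=\e'+\ln\big(1+\Delta(g_\lambda)\big)-\frac{H(g_\lambda)+\Delta(g_\lambda\ln g_\lambda)}{1+\Delta(g_\lambda)} .
\]
Since $h=\rho L$, it follows from \eqref{small} that $F'(\lambda_1)<0<F'(\lambda_2)$. So $F$ attains its minimum in $[\lambda_1,\lambda_2]$. Put
\[
g:=g_{\lambda_*},\qquad\chi(x):=x(1+\e-\ln x),\qquad Y:=\Delta(\chi(g)).
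\]
By \eqref{norm}, \eqref{small}, $\lambda_2\le2/\e$ and $\rho^2\le t$,
\[
F(\lambda_*)=1+\lambda_*\Delta(g)+O(t),\qquad F'(\lambda_*)=Y+O(t).
\]
Bounding $F$ below by its tangent at $\lambda_*$, we obtain on $\Omega$
\begin{equation}\label{onomega}
\varrho_\theta\ge1+\lambda_*\Delta(g)-(\lambda_*-\lambda_1)Y_+-(\lambda_2-\lambda_*)Y_--Ct .
\end{equation}

{\em Step 5: the exceptional set.} By \eqref{c3}, the $L^2(\Pi)$ norm of $S_\theta(x)$ is at most $2x$ for $x\ge u$. Minkowski's inequality, applied over the levels of $g$, shows that $\int_u^1g\,dP_\theta$ has $L^2(\Pi)$ norm at most $2$. Hence
\[
\E[\Delta(g)\one_\Omega]=-\E[\Delta(g)\one_{\Omega^c}]\ge-2\tau^4 .
\]
Next let $c:=\min\{1,\sqrt\e\}$. The distribution with $\bP$-density $1+c(\one_{\{Z>0\}}-\bP(Z>0))$ lies in $\cB_\e(\bP)$, because KL divergence is at most $\chi^2$ divergence. By \eqref{norm} it follows that $\E_{\bP}[Z_-]=\E_{\bP}[Z_+]\le1/c$. If $P_\theta(Z\ge-z)\ge p$, then conditioning $P_\theta$ on this event shows that $\varrho_\theta\ge-z$. So Markov's inequality and \eqref{c3} give, for $z>0$,
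\[
\Pi\{\varrho_\theta<-z\}\le\Pi\{P_\theta(Z<-z)>1-p\}\le Cz^{-3/2}.
\]
Thus $(\varrho_\theta)_-$ has $L^{4/3}(\Pi)$ norm at most $C$, and $\E[\varrho_\theta\one_{\Omega^c}]\ge-C\tau^2$. Integrating \eqref{onomega} and using $\E[Y]=0$, we conclude that
\begin{equation}\label{gap}
1-\cR(Z)\le\tfrac12(\lambda_2-\lambda_1)\,\E|Y|+Ct .
\end{equation}

{\em Step 6: the size of $Y$.} By \eqref{c2}, $\E|S-a|\le C\tau L^4(a+u^3)$ for every event. Let $y$ satisfy $|y|\le u^{-2}$ on $(u,1)$. Integrating over the levels of $y_+$ and $y_-$ gives
\begin{equation}\label{layer}
\E|\Delta(y)|\le C\tau L^4\Big(\int_u^1|y|+u\Big).
\end{equation}
As $g$ is a decreasing density, $g\le1/u$ on $(u,1)$. So \eqref{layer} applies to $\chi(g)$ and to $\chi(g)-g^\circ$. Since $\int|\chi(g)|\le C$, we get $\E|Y|\le C\tau L^4$. If $\lambda_2-\lambda_1\le L^{-6}$, the right side of \eqref{gap} is $O(t)$ and we are done.

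Otherwise both estimates of Lemma~\ref{lem-flat} hold. We have $\chi(g^\circ)=g^\circ$. Also $0\le\chi\le\tau$ on $[0,u]$, and $|\chi'|\le2L^8$ on $[u,1/u]$. Consequently
\[
\int_u^1|\chi(g)-g^\circ|\le2L^8\|g-g^\circ\|_1+\tau\le\tau^{1/3},
\]
and \eqref{layer} gives $\E|Y-\Delta(g^\circ)|\le\tau^{5/4}$. Finally, $p\Delta(g^\circ)=(S_\theta(p)-p)-(S_\theta(u)-u)$, so that
\[
\tfrac12\E|Y|\le\Gamma/p+C\tau^{5/4}.
\]
Substituting this and the bound on $\lambda_2$ into \eqref{gap} proves \eqref{exact}.
\end{proof}

\begin{remark}
Replacing a small probability by a slightly higher power of it, as in Lemma~\ref{lem-event} and Step~3, is in the spirit of Borell's reverse hypercontractivity \cite{Bor}. In the Gaussian model, Borell's inequality compares $\cC$ with $\cP$ directly. It does not apply to $\cR$, where the exponent depends on $\theta$, and Theorem~\ref{th-exact} shows that this dependence produces the leading term.
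\end{remark}

\section{Examples}\label{sec-ex}

We use the following concentration inequality (see \cite{BL}). If a probability density on a convex subset of $\bbr^k$ is the product of $e^{-\alpha|\theta|^2/2}$ and a log-concave function, then a $K$-Lipschitz function differs from its mean by more than $x$ with probability at most $2\exp(-\alpha x^2/(2K^2))$.

\subsection{Exponential families and finite support}

\begin{proposition}\label{pr-exp}
Let $f(\xi|\theta)=\exp(\theta^\top T(\xi)-\Lambda(\theta))$, and let $\Theta\subset\bbr^k$ be closed and convex with nonempty interior. Suppose that $\Lambda$ is finite with $\nabla^2\Lambda\preceq\sigma^2I$ on $\bbr^k$, that $\nabla^2\Lambda\succeq\mu I$ on $\Theta$ for some $\mu>0$, and that the (possibly improper) prior density takes values in $[c_2,c_1]$ on $\Theta$, with $c_2>0$. Then for every sample of size $N$, Assumption~\ref{assump} holds with
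\[
\tau^2=\frac{\sigma^2\log_2(2c_1/c_2)}{\mu N}.
\]
\end{proposition}

\begin{proof}
Let $r(\theta):=\sqrt{\ln(1/P_\theta(A))}$ and $D:=\sigma|\theta-\theta'|/\sqrt2>0$. We use the H\"older argument familiar from dimension-free Harnack inequalities \cite{Wang} and R\'enyi differential privacy \cite{Mir}. For $q>1$, the upper bound on $\nabla^2\Lambda$ gives
\[
\ln\E_{P_\theta}\big[(dP_{\theta'}/dP_\theta)^q\big]=\Lambda(\theta+q(\theta'-\theta))-q\Lambda(\theta')+(q-1)\Lambda(\theta)\le q(q-1)D^2 .
\]
Hence $r(\theta')^2\ge(1-1/q)r(\theta)^2-(q-1)D^2$. If $r(\theta)>D$, the choice $q=r(\theta)/D$ gives $r(\theta')\ge r(\theta)-D$. So $r$ is $\sigma/\sqrt2$-Lipschitz.

Under the flat prior, the concentration inequality applies to the posterior with $\alpha=\mu N$. The actual posterior is at most $c_1/c_2$ times that one. Thus, with $m$ the mean of $r$ under the flat-prior posterior,
\[
\Pi\{|r-m|>x\}\le\min\big\{1,\,(2c_1/c_2)e^{-\mu Nx^2/\sigma^2}\big\}.
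\]
Now use $\min\{1,y\}\le y^{1/\gamma}$ with $\gamma=\log_2(2c_1/c_2)$.
\end{proof}

For these families $\delta(\e)=O(1/(\sqrt N\ln N))$ when $\e$ is fixed and $\bP$ has no atoms. For radii that decrease polynomially in $N$, Theorem~\ref{th-finite} gives $\delta(\e)=O(\sqrt{(\ln N)/N})$.

The finite-support experiments of \cite{SZL} use a Dirichlet posterior. Suppose that its parameters satisfy $\alpha_i\ge1$. For a nontrivial event, $S$ has a Beta$(\alpha,\beta)$ distribution with $\alpha,\beta\ge\min_i\alpha_i$. The density of $r=\sqrt{\ln(1/S)}$ is proportional to $e^{-\alpha r^2}$ times the log-concave function $r(1-e^{-r^2})^{\beta-1}$. So Assumption~\ref{assump}, and hence Theorem~\ref{th-finite}, holds with $\tau=(\min_i\alpha_i)^{-1/2}$.

\subsection{Gaussian location model}

Let $P_\theta=\mathcal N(\theta,I_d)$ with a flat prior on $\bbr^d$. After a translation, $\Pi=\mathcal N(0,I_d/N)$. The dimension $d$ may depend on $N$ arbitrarily.

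\begin{proposition}\label{pr-gauss}
For fixed $\e$, formula \eqref{gauss} holds with relative error $O(\ln\ln N/\ln N)$, uniformly in $d$. For a sequence of radii, $\delta(\e_N)\to0$ if and only if $\ln_+(1/\e_N)=o(N)$.
\end{proposition}

\begin{proof}
Proposition~\ref{pr-exp} gives $\tau=N^{-1/2}$. The vectors $W:=\theta/\tau$ and $X:=\xi/\sqrt{1+\tau^2}$ are standard Gaussian with cross-covariance $\kappa I_d$, where $\kappa=(N+1)^{-1/2}$. Conditional expectation given $W$ multiplies the Hermite component of degree $n$ by $\kappa^n$. So for $\bP(A)=p$,
\[
S=p+\kappa\,c_A^\top W+R,\qquad c_A:=\E_{\bP}[X\one_A],\qquad\E[R^2]\le\kappa^4 .
\]
The largest value of $|c_A|$ is $\varphi(\Phi^{-1}(p))$, attained by half-spaces. Therefore $\Gamma=\varphi(\Phi^{-1}(p))/\sqrt{2\pi N}+O(1/N)$, and Theorem~\ref{th-exact} gives \eqref{gauss}.

If $\ln_+(1/\e_N)=o(N)$, then $\delta(\e_N)\to0$ by Theorem~\ref{th-finite}. Otherwise $\e_N\le e^{-cN}$ along a subsequence, for some $c>0$. Let $A$ be the event that the first coordinate of $\xi$ exceeds $\sqrt{cN}$. Gaussian tail asymptotics show that $\e_N/a\to0$ and that $S/a$ converges in law to $\exp(\sqrt c\,W_1-c/2)$. By uniform integrability, $\E\sqrt{S/a}\to e^{-c/8}$. For $y\ge x$ the binary divergence is at least $(y-x)^2/(2y)$, so $b(x)-x\le\sqrt{2\e_Nx}+2\e_N$. A Taylor expansion gives $b(a)-a\sim\sqrt{2\e_Na}$. Hence $\liminf\delta(\e_N)\ge1-e^{-c/8}$ along the subsequence.
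\end{proof}

\begin{remark}
The balls $\cB_\e(P_\theta)$ and $\cB_\e(P_{\theta'})$ are disjoint when $|\theta-\theta'|^2>8\e$. If $\e$ is fixed and $d/N\to\infty$, two independent posterior draws thus give disjoint balls with probability tending to one. The second ambiguity set of \cite{DOD}, $\{Q:\E[D_{KL}(Q\|P_\theta)]\le\e\}$, is empty once $d>2N\e$. Nevertheless, the average of the balls satisfies \eqref{sandwich} with the same $\delta$, to leading order, as in dimension one.
\end{remark}

\begin{remark}
The choice of divergence matters. For $\chi^2$ balls, $b(x)-x$ is replaced by $\min\{1-x,\sqrt{\e x(1-x)}\}$. Fix $N$ and let a half-space recede to infinity. Then $S/a\to0$ almost surely, so $\E\sqrt{S/a}\to0$. The analogue of $\delta(\e)$ therefore equals $1$ for every $N$.
\end{remark}

\subsection{Exponential demand}

The continuous newsvendor experiments of \cite{SZL} use $f(\xi|\theta)=\theta e^{-\theta\xi}$ with a gamma prior. As noted in \cite{DOD}, the predictive distribution then has no exponential moments, so $\cP(Z)=+\infty$ for $Z(\xi)=\xi$. By scaling, $\cR(Z)$ is a finite multiple of $\E[1/\theta]$, which is finite for $N\ge1$. Proposition~\ref{pr-opt} implies that $\delta(\e)=1$.

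The consistency theory of \cite{SZL} assumes a compact parameter set. This makes $\cP(Z)$ finite, but it does not make the two formulations agree.

\begin{proposition}
Let $f(\xi|\theta)=\theta e^{-\theta\xi}$ and $\Theta=[\theta_0,\theta_1]$ with $\theta_0>0$. Suppose that the posteriors have support $\Theta$ and converge weakly to the point mass at $\theta^*$. Then for every $\e>0$,
\[
\lim_{N\to\infty}\delta(\e)=1-\theta_0/\theta^* .
\]
\end{proposition}

\begin{proof}
Fix $N$, take $A=\{\xi>z\}$ and let $z\to\infty$. Then $z^{-1}\ln(1/a)\to\theta_0$. By \eqref{bsmall}, $zb(a)\to\e/\theta_0$, and $zb(S)\to\e/\theta$ uniformly on $\Theta$. Hence $1-\delta(\e)\le\theta_0\E[1/\theta]$, and the right side tends to $\theta_0/\theta^*$ as $N\to\infty$.

For the converse let $K:=\theta_1/\theta_0$. The ratio $dP_\theta/dP_{\theta_0}$ is nonincreasing and at most $K$. Among events of given $P_{\theta_0}$-probability, upper tails therefore minimize $P_\theta$, and
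\[
P_{\theta_0}(A)^{\theta/\theta_0}\le S\le KP_{\theta_0}(A)
\]
for every event $A$. Averaging gives $P_{\theta_0}(A)^K\le a\le KP_{\theta_0}(A)$, and so $(a/K)^{\theta/\theta_0}\le S\le Ka^{1/K}$.

Fix $t\in(0,1/4]$ and numbers $s,\gamma$ with $\theta^*/\theta_0<\gamma<1+s$, and let $v$ be as in Lemma~\ref{lem-event}. Choose $u\le v$ so small that $a<u$ implies $Ka^{1/K}\le v$ and $(a/K)^\gamma\ge a(a/v)^s$. Condition (b) of the lemma then holds as soon as $\Pi\{\theta>\gamma\theta_0\}\le t$. Condition (a) holds for large $N$, because continuity of $P_\theta$ in total variation gives $\sup_A\E|S-a|\to0$. Thus $\liminf(1-\delta(\e))\ge(1-6t)/(1+s)$. Let $t\downarrow0$ and $1+s\downarrow\theta^*/\theta_0$.
\end{proof}

So even with unlimited data, there are costs for which the predictive ball charges nearly $\theta^*/\theta_0$ times as much for robustness as Bayesian-DRO. The predictive ball remains governed by the heaviest tail that the prior allows, while Bayesian-DRO follows the fitted tail.

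\section{Conclusions and Future Work}\label{sec-con}

Bayesian-DRO is a worst-case problem over a subset of the predictive KL ball. We characterized when this subset asymptotically fills the ball. Under Assumption~\ref{assump} it does so at a dimension-free rate, and the nested, common-multiplier and predictive formulations have nearly the same values for all integrable costs. In the exponential model the nested and predictive formulations remain different despite posterior consistency.

Our radius does not depend on $\theta$. The parameter-dependent radii proposed in \cite{SZL} are not covered, and it would be useful to know which ball, if any, they approximate. The leading term of $\delta$ when $\bP$ has atoms, or when $\e$ decreases with $N$, is also left open.

\end{document}
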